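\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}

\title{Data-Driven Spiking Control for Exact Nash Equilibrium Seeking\\
at Relative Degree Two or More, and Its Firing-Rate Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how closely unknown linear agents can approach the Nash equilibrium (NE) of a quadratic network game when their inputs are spikes of prescribed weights. Wang et al.\ showed that, on acyclic graphs, a linear matrix inequality in noisy local data yields an $\epsilon$-NE for $\epsilon$ above a positive threshold that depends on the unknown model. We keep their hypotheses, gains and spike weights, and feed iterated integrals of the encoding error back to the neuronal units. The resulting threshold is computable from data. If every agent has relative degree $r_i\ge2$, growing firing rates make it zero: the decisions converge to the exact NE without Zeno behavior. For such agents and bounded disturbances, $O(\epsilon^{-1/(2r_i-2)})$ spikes per unit time maintain an $\epsilon$-NE. We prove converses for square agents with uniform relative degree, no imaginary-axis zeros, opposite spike pairs, bounded disturbances and nonzero steady input. For them this exponent is optimal among all spike trains that keep the state bounded, and exact convergence is impossible at relative degree one. For even relative degree and under a nonresonance condition, a second data-driven realization also attains the optimal constant in the rate needed for a given normalized distance to the NE. At relative degree two this constant is $1/6$.
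\end{abstract}

\section{Introduction}
In a network game with dynamical players, each decision is the output of a plant, and the Nash equilibrium (NE) has to be reached by feedback. For quadratic costs and linear plants, internal models can regulate the pseudo-gradient to zero \cite{guo,huang}. Gains for this task can be computed from noisy trajectories \cite{wangrobust}, using robust conditions of the kind developed in \cite{bisoffi}. Wang et al.\ \cite{wang} recently realized such gains with leaky integrate-and-fire (LIF) units that deliver impulses of fixed weight. Their main result \cite[Theorem~3.1]{wang} gives a Zeno-free closed loop and an eventual $\epsilon$-NE for every $\epsilon$ above a threshold $\epsilon_0$. That threshold is positive and, as they point out, cannot be evaluated from the data.

The first question is whether fixed weights force a positive threshold. The emulation bounds of \cite{petri,eilers}, and their recent nonlinear extension \cite{eilerspfister}, are made small by making the spikes small. Firing-rate limits are treated in \cite{meskin}, again with an ultimate bound. Asymptotic stability is obtained in \cite{lorden}, with spike amplitudes proportional to the output. These works concern the full state, which jumps by a fixed amount at every spike. A game involves only the outputs, and the outputs need not jump.

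The second question is how many spikes a given accuracy costs. Once the weights are prescribed, the firing rate is the remaining resource. To judge a controller one needs a lower bound that holds for every spike train.

We address both questions. Our first realization applies higher-order noise shaping, an idea from sigma--delta modulation \cite{daubechies,surroop} that also appears in neuronal modeling \cite{mar}. The link between spiking control and sigma--delta modulation is noted in \cite{petri}. The analysis extends the jump-cancelling coordinate of \cite{eilers,wang} to higher order. Our second realization drives two opposing units with a common bias, and so applies pulse-width modulation to the integral of the command. A bias current is also used in \cite{lorden}, for one unit with graded spikes. The lower bound uses the classical comparison method behind Kolmogorov-type inequalities, with the asymmetric splines of H\"ormander \cite{hormander}.

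With $r_i$ denoting the relative degree of agent $i$, the paper makes three contributions.
\begin{enumerate}
\item Under the hypotheses of \cite[Theorem~3.1]{wang}, and for any positively spanning set of spikes, we obtain a threshold computable from data. If all $r_i\ge2$, growing firing rates give convergence to the exact NE. If the disturbances are also bounded, rates $O(\epsilon^{-1/(2r_i-2)})$ give any prescribed $\epsilon$ (Theorem~\ref{thm:main}). The convergence and rate statements extend to strongly monotone games on arbitrary digraphs (Corollary~\ref{cor:cycles}).
\item For the square agents of Assumption~\ref{ass:square} with nonzero steady input, no spike train that keeps the state bounded improves this exponent, and none achieves exact convergence if $r_i=1$ (Theorem~\ref{thm:lower}).
\item If all agents satisfy that assumption with $r_i\ge2$, we determine the leading constant of the minimal rate for nonresonant channels of even relative degree. A data-driven controller approaches it arbitrarily closely. For odd relative degree the controller is within a factor $2^{1/(r_i-1)}$, with the same arbitrarily small slack (Theorem~\ref{thm:sharp}).
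\end{enumerate}

Section~\ref{sec:problem} sets up the game, the data and the neuronal units. Section~\ref{sec:shaping} treats the noise-shaping realization, and Section~\ref{sec:rate} the minimal firing rate. Section~\ref{sec:example} applies the results to a spacecraft formation, and Section~\ref{sec:conclusion} concludes.

\emph{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the maximum norm of a vector, $M^\dagger$ for the pseudoinverse, $\cond(P)$ for the condition number, and $\{x\}$ for the fractional part. The symbols $\col$ and $\diag$ denote stacking and (block) diagonal arrangement, and $\mathbf 1$ is the all-one vector. Vector inequalities are componentwise. Trajectories are right-continuous, and equations containing spikes hold in the sense of distributions. Zeno-free means that each bounded time interval contains finitely many spikes.

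\section{Problem Formulation and Control Architecture}\label{sec:problem}
The game, the data and the neuronal units below are those of \cite{wang}. The signal that drives the units is left open until Sections~\ref{sec:shaping} and~\ref{sec:rate}.

\subsection{Network Game and Equilibrium Accuracy}
Agent $i\in\{1,\dots,N\}$ obeys
\begin{equation}\label{eq:plant}
\dot x_i=A_ix_i+B_iu_i+W_i\omega_i,\qquad y_i=C_ix_i,\qquad \dot\omega_i=E_i\omega_i,
\end{equation}
with $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$ and $y_i\in\mathbb R^{p_i}$. Of these matrices only $E_i$ is known. Agent $i$ measures $x_i$, $y_i$ and the outputs of its in-neighbors $j\in\mathcal N_i$ in a digraph.

\begin{assumption}\label{ass:plant}
No eigenvalue of $E_i$ lies in the open left half-plane, $(A_i,B_i)$ is stabilizable, and $\left[\begin{smallmatrix}A_i-\lambda I&B_i\\C_i&0\end{smallmatrix}\right]$ has full row rank for $\lambda\in\operatorname{spec}(E_i)\cup\{0\}$.
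\end{assumption}

\begin{assumption}\label{ass:graph}
The digraph has no directed cycle.
\end{assumption}

The cost of agent $i$ is $J_i=y_i^\top R_{ii}y_i+Q_{ii}y_i+\sum_{j\in\mathcal N_i}y_i^\top R_{ij}y_j$, with known coefficients and $S_i:=2R_{ii}\succ0$. Its gradient in $y_i$ is
\[
e_i=S_iy_i+Q_{ii}^\top+\sum_{j\in\mathcal N_i}R_{ij}y_j .
\]
The matrix $\widetilde R$ with diagonal blocks $S_i$ and off-diagonal blocks $R_{ij}$ (zero for non-neighbors) is block triangular in a topological order, hence invertible. So there is a unique NE $y^\star$, and $e=\widetilde R(y-y^\star)$.

A profile is an \emph{$\epsilon$-NE} if no agent can lower its cost by more than $\epsilon$ on its own. The largest gain available to agent $i$ is $\frac12e_i^\top S_i^{-1}e_i$. With $\underline\alpha:=\min_i\lambda_{\min}(S_i)$, it follows that
\begin{equation}\label{eq:regret}
\frac{\|y-y^\star\|^2}{2\|\widetilde R^{-1}\|^2\sum_i\|S_i\|}
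\le\max_i\tfrac12e_i^\top S_i^{-1}e_i
\le\frac{\|\widetilde R\|^2}{2\underline\alpha}\|y-y^\star\|^2 .
\end{equation}

Fix integers $r_i\ge1$ such that
\begin{equation}\label{eq:reldeg}
C_iA_i^kB_i=0\quad(0\le k\le r_i-2),
\end{equation}
and put $d_i:=r_i-1$ and $G_i:=C_iA_i^{d_i}B_i$. The choice $r_i=1$ is always allowed, so \eqref{eq:reldeg} is not an additional assumption. The largest choice is the \emph{relative degree}. It is at most $n_i$, because the rank condition excludes a zero transfer matrix.

\subsection{Internal Model and Analogue Reference Loop}
Let $\mathsf p_i$ be the minimal polynomial of $\diag(E_i,0)$. Agent $i$ runs
\begin{equation}\label{eq:im}
\dot\zeta_i=\Pi_i\zeta_i+\widehat\Pi_ie_i ,
\end{equation}
where $(\Pi_i,\widehat\Pi_i)$ consists of $p_i$ copies of a controllable single-input pair with characteristic polynomial $\mathsf p_i$. The state $\eta_i:=\col(x_i,\zeta_i)$ has the local matrices
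\[
A_{\eta i}=\begin{bmatrix}A_i&0\\\widehat\Pi_iS_iC_i&\Pi_i\end{bmatrix},\quad
B_{\eta i}=\begin{bmatrix}B_i\\0\end{bmatrix},\quad
\Pi_{\eta i}=\begin{bmatrix}0\\\widehat\Pi_i\end{bmatrix},\quad
C_{\eta i}=\begin{bmatrix}C_i&0\end{bmatrix}.
\]
The \emph{analogue loop} is obtained by setting $u_i=K_i\eta_i$. Its state matrix $\widetilde A$ has diagonal blocks $\widetilde A_i:=A_{\eta i}+B_{\eta i}K_i$ and off-diagonal blocks $\Pi_{\eta i}R_{ij}C_{\eta j}$. We write $\widetilde B_i$ for the $i$th block column of $\diag(B_{\eta j})$ and $\widetilde C_i$ for the $i$th block row of $\diag(C_{\eta j})$.

\subsection{Local Data and Gain Synthesis}
Each agent performs one offline experiment with the neighbor terms removed from \eqref{eq:im}. Samples of $\col(\eta_i,u_i)$ form the columns of $Z_i$, and approximate derivatives of $\eta_i$ form those of $X_i^+$. Thus
\[
X_i^+=\Gamma_i^\top Z_i+D_i,\qquad \Gamma_i^\top:=[\,A_{\eta i}\ \ B_{\eta i}\,],
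\]
where $D_i$ collects the exogenous terms and all errors.

\begin{assumption}\label{ass:data}
$Z_i$ has full row rank, and $D_iD_i^\top\preceq\Delta_i\Delta_i^\top$ for a known $\Delta_i$.
\end{assumption}

Put $\Phi_i:=Z_iZ_i^\top$, $\Psi_i:=-Z_iX_i^{+\top}$ and $\Omega_i:=X_i^+X_i^{+\top}-\Delta_i\Delta_i^\top$. The synthesis condition of \cite{wang} is the linear matrix inequality (LMI)
\begin{equation}\label{eq:lmi}
\begin{bmatrix}-\Omega_i&(\Psi_i-\Upsilon_i)^\top\\ \Psi_i-\Upsilon_i&-\Phi_i\end{bmatrix}\prec0,
\qquad \Upsilon_i:=\col(P_i,H_i),\quad P_i\succ0 .
\end{equation}
Given a solution, we set $K_i:=H_iP_i^{-1}$ and let $-\tau_i<0$ be the largest eigenvalue of the block matrix.

\subsection{Spiking Control Realization}
Agent $i$ has $L_i$ units with prescribed impulse vectors $M_i=[\mu_{i,1}\cdots\mu_{i,L_i}]$. We assume throughout that these vectors positively span $\mathbb R^{m_i}$. The units obey
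\begin{equation}\label{eq:lif}
\dot z_i=-\Lambda_iz_i+g_i-\Theta_is_i,\qquad u_i=M_is_i,\qquad 0\le\Theta_i^{-1}z_i(0)<\mathbf 1 ,
\end{equation}
with diagonal leakage $\Lambda_i\succeq0$, thresholds $\Theta_i=\diag(\theta_{i,p})\succ0$ and drive $g_i\ge0$. The train $s_{i,p}$ has a unit Dirac mass whenever $z_{i,p}$ reaches $\theta_{i,p}$, which resets $z_{i,p}$ to zero. Hence $0\le\Theta_i^{-1}z_i<\mathbf 1$ at all times. Since $\dot z_{i,p}\le g_{i,p}$ between spikes, consecutive spike times $t<t'$ of one unit satisfy
\begin{equation}\label{eq:isi}
\theta_{i,p}\le(t'-t)\sup_{[t,t']}g_{i,p}.
\end{equation}

\begin{problem}
With $M_i$ fixed, choose the drives $g_i$ from local data so that the closed loop is forward complete and Zeno-free and the decisions reach the NE, exactly or to a prescribed accuracy. Determine the firing rate that this requires.
\end{problem}

\section{Noise-Shaping Spiking Realization: Synthesis and Guarantees}\label{sec:shaping}
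Choose a Lipschitz map $\pi_i:\mathbb R^{m_i}\to\mathbb R_+^{L_i}$ with $\pi_i(0)=0$ and $M_i\pi_i(a)=a$. One always exists. Writing $-M_i\mathbf 1$ as a nonnegative combination of the columns gives $o_i\ge\mathbf 1$ with $M_io_i=0$, and then $\pi_i(a)=M_i^\dagger a+\|M_i^\dagger a\|o_i$ will do.

Choose an integer $q_i>r_i$, for instance $q_i=n_i+1$, and drive the units by
\begin{subequations}\label{eq:enc}
\begin{align}
\dot w_{i,1}&=K_i\eta_i-u_i,\qquad \dot w_{i,k}=w_{i,k-1}\quad(2\le k\le q_i),\\
g_i&=\Theta_i\pi_i(a_i),\qquad a_i:=K_i\eta_i+\sum_{k=1}^{q_i}\binom{q_i}{k}b_i(t)^kw_{i,k}.
\end{align}
\end{subequations}
The $w_{i,k}$ are iterated integrals of the encoding error. Setting $b_i=0$ gives the non-interacting controller of \cite{wang}. We use instead a nondecreasing $C^1$ function with
\begin{equation}\label{eq:b}
b_i\ge\max\{1,\|\Lambda_i\|\},\qquad \dot b_i/b_i^2\to0\quad(t\to\infty).
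\end{equation}
Constant, linearly growing and exponentially growing gains are allowed.

The accuracy bound uses the following numbers, all computed from the data, the LMI solutions and the known design and cost matrices:
\begin{gather*}
\bar\Gamma_i:=\|X_i^+Z_i^\dagger\|+\|\Delta_i\|\|Z_i^\dagger\|,\qquad
\bar c_i:=\|(\widehat\Pi_iS_i)^\dagger\|\bar\Gamma_i,\qquad
\gamma_i:=2\sqrt{\cond(P_i)}\,\|P_i\|/\tau_i,\\
\bar a:=\max_i\bar\Gamma_i(1+\|K_i\|)+\mathbf 1^\top\mathsf T\mathbf 1,\qquad
\bar\gamma:=\mathbf 1^\top(I-\mathsf G\mathsf T)^{-1}\mathsf G\mathbf 1 .
\end{gather*}
Here $\mathsf G:=\diag(\gamma_i)$, and $\mathsf T_{ij}:=\|\widehat\Pi_iR_{ij}\|\bar c_j$ for $j\in\mathcal N_i$, with all other entries zero. Acyclicity makes $\mathsf G\mathsf T$ nilpotent.

The first lemma describes the analogue loop. Its stability and steady state are known from \cite{wang}. We need in addition quantitative bounds and the leading Markov parameters.

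\begin{lemma}\label{lem:analogue}
Let Assumptions~\ref{ass:plant}--\ref{ass:data} and \eqref{eq:lmi} hold.
\begin{enumerate}[(a)]
\item $\|B_{\eta i}\|\le\bar\Gamma_i$, $\|C_i\|\le\bar c_i$, $\|\widetilde A\|\le\bar a$, $\int_0^\infty\|e^{\widetilde A_it}\|dt\le\gamma_i$ and $\int_0^\infty\|e^{\widetilde At}\|dt\le\bar\gamma$.
\item The analogue loop has a solution $\eta^\star$ with output $y^\star$, and $\eta_i^\star$ is a linear function of $\col(\omega_i,1)$.
\item $\widetilde C_i\widetilde A^k\widetilde B_j=0$ for $k<d_j$. For $k=d_j$ this matrix equals $G_j$ if $i=j$, and zero otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) From $\Gamma_i^\top=(X_i^+-D_i)Z_i^\dagger$ we get $\|\Gamma_i\|\le\bar\Gamma_i$. The matrix $\widehat\Pi_iS_iC_i$ is a block of $\Gamma_i^\top$, and $\widehat\Pi_iS_i$ has full column rank. The first three bounds follow.

Assumption~\ref{ass:data} gives $\Omega_i+\Psi_i^\top\Gamma_i+\Gamma_i^\top\Psi_i+\Gamma_i^\top\Phi_i\Gamma_i\preceq0$. Multiplying \eqref{eq:lmi} by $\col(I,-\Gamma_i)$ on the right and by its transpose on the left therefore yields
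\[
\widetilde A_iP_i+P_i\widetilde A_i^\top=\Gamma_i^\top\Upsilon_i+\Upsilon_i^\top\Gamma_i\preceq-\tau_iI .
\]
Hence $\|e^{\widetilde A_it}\|\le\sqrt{\cond(P_i)}\,e^{-\tau_it/(2\|P_i\|)}$, which integrates to $\gamma_i$. The block triangular matrix $\widetilde A$ is then Hurwitz. Let $\mathsf Y_{ij}$ be the integral of the norm of block $(i,j)$ of $e^{\widetilde At}$. Variation of constants gives $\mathsf Y\le\mathsf G+\mathsf G\mathsf T\mathsf Y$ entrywise. Iteration gives $\mathsf Y\le(I-\mathsf G\mathsf T)^{-1}\mathsf G$, and summing the entries proves the last bound.

(b) This is the internal model principle \cite{huang}. Freeze the neighbors of agent $i$ at $y^\star$, so that $e_i=S_i(y_i-y_i^\star)$. The spectra of $\widetilde A_i$ and $\diag(E_i,0)$ are disjoint. A Sylvester equation therefore provides a solution $\eta_i^\star$ linear in $\col(\omega_i,1)$, and $\mathsf p_i(d/dt)$ annihilates it. In companion coordinates, each component of $e_i$ equals $\mathsf p_i(d/dt)$ applied to a component of $\zeta_i$. So $e_i=0$ and $y_i=y_i^\star$ along $\eta_i^\star$. Stacking these solutions gives $\eta^\star$.

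(c) Consider the unforced response $e^{\widetilde At}\widetilde B_j\mu$ for a vector $\mu$. By \eqref{eq:reldeg}, as $t\downarrow0$,
\[
y_j(t)=C_je^{A_jt}B_j\mu+\int_0^tC_je^{A_j(t-s)}B_ju_j(s)\,ds=G_j\mu\,\frac{t^{d_j}}{d_j!}+O(t^{d_j+1}).
\]
The other agents form a linear system that starts at rest and is driven only by $y_j$. Their states are thus $O(t^{d_j+1})$. Comparing Taylor coefficients proves (c).
\end{proof}

The argument for (c) applies to any digraph and allows additional local linear controller states. The argument for (b) allows such states as long as the local loop is Hurwitz. Both observations are used later.

The next lemma shows that the iterated integrals are small whatever the command $K_i\eta_i$ is. Let $\mathsf F_q$ be the $q\times q$ matrix with first row $-\binom q1,\dots,-\binom qq$, ones on the subdiagonal and zeros elsewhere. Its characteristic polynomial is $(s+1)^q$. Let $\mathsf X_q\succ0$ solve $\mathsf X_q\mathsf F_q+\mathsf F_q^\top\mathsf X_q=-I$, and put
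\[
\bar\mu_i:=\sum_p\|\mu_{i,p}\|,\qquad
\bar w_i:=\Bigl(1+\sqrt{8\cond(\mathsf X_{q_i})}\,\|\mathsf X_{q_i}\|(1+\|\mathsf F_{q_i}\|)\Bigr)\bar\mu_i .
\]

\begin{lemma}\label{lem:shape}
Along any solution of \eqref{eq:lif}, \eqref{eq:enc} satisfying \eqref{eq:b}, each $w_{i,k}$ is bounded on bounded subsets of its time domain. If the solution is complete, then
\[
\limsup_{t\to\infty}b_i(t)^{k-1}\|w_{i,k}(t)\|\le\bar w_i\qquad(1\le k\le q_i).
\]
\end{lemma}

\begin{proof}
Drop the indices $i$ and $q$. Put $\rho:=M\Theta^{-1}z$ and $\rho^{\rm L}:=M\Theta^{-1}\Lambda z$. Then $\|\rho\|\le\bar\mu$, $\|\rho^{\rm L}\|\le b\bar\mu$ and $\dot\rho=a-u-\rho^{\rm L}$. Since $w_1$ and $\rho$ have the same jumps, the vector
\[
\hat w:=\col(w_1-\rho,\ bw_2,\ \dots,\ b^{q-1}w_q)
\]
is continuous. Differentiating gives
\[
\dot{\hat w}=b\bigl[(\mathsf F\otimes I)\hat w+f\bigr]+\frac{\dot b}{b}\bigl(\diag(0,\dots,q-1)\otimes I\bigr)\hat w,
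\]
where $f:=(\mathsf F\otimes I)\col(\rho,0,\dots,0)+\col(\rho^{\rm L}/b,0,\dots,0)$. This is a linear equation whose input satisfies $\|f\|\le\bar f:=(1+\|\mathsf F\|)\bar\mu$. The first claim follows.

Let $V:=\hat w^\top(\mathsf X\otimes I)\hat w$. For large $t$, \eqref{eq:b} gives $2q\|\mathsf X\|\dot b/b^2\le\frac14$, and so
\[
\dot V\le b\bigl(-\tfrac34\|\hat w\|^2+2\|\mathsf X\|\bar f\|\hat w\|\bigr)
\le b\Bigl(-\frac{V}{2\|\mathsf X\|}+4\|\mathsf X\|^2\bar f^2\Bigr).
\]
As $b\ge1$, we obtain $\limsup V\le8\|\mathsf X\|^3\bar f^2$, hence $\limsup\|\hat w\|\le\sqrt{8\cond(\mathsf X)}\|\mathsf X\|\bar f$. Adding $\bar\mu$ for $k=1$ completes the proof.
\end{proof}

We now combine the two lemmas.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:plant}--\ref{ass:data} hold and let \eqref{eq:lmi} be feasible for every agent. Apply \eqref{eq:im}, \eqref{eq:lif} and \eqref{eq:enc} with gains satisfying \eqref{eq:b}. Then every solution is forward complete and Zeno-free, $\eta-\eta^\star$ is bounded, and the following statements hold.
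\begin{enumerate}[(i)]
\item Let $\bar b_i:=\lim_{t\to\infty}b_i(t)\le\infty$, with the convention $\infty^0=1$. For any $\bar g_i\ge\|G_i\|$,
\begin{equation}\label{eq:bound}
\limsup_{t\to\infty}\|y_i(t)-y_i^\star\|\le\delta_i:=
\frac{\bar g_i\bar w_i}{\bar b_i^{\,r_i-1}}
+\bar c_i(1+\bar\gamma\bar a)\sum_{j=1}^N\frac{\bar a^{r_j}\bar\Gamma_j\bar w_j}{\bar b_j^{\,r_j}} .
\end{equation}
Thus $y(t)$ is eventually an $\epsilon$-NE for every $\epsilon>\epsilon_0:=\|\widetilde R\|^2\sum_i\delta_i^2/(2\underline\alpha)$. The choice $\bar g_i=\bar c_i\bar a^{d_i}\bar\Gamma_i$ is valid and makes $\epsilon_0$ computable from the data.
\item If $C_iB_i=0$ and $b_i(t)\to\infty$ for all $i$, then $y(t)\to y^\star$. The convergence is exponential if all $b_i$ grow exponentially.
\item Suppose that all $r_i\ge2$ and all $\omega_i$ are bounded. There are constants $\mathsf c,\mathsf c'>0$, with $\mathsf c$ computable from the data, such that for every $\epsilon\in(0,1]$ the constant gains $b_i=\mathsf c\,\epsilon^{-1/(2r_i-2)}$ make $y(t)$ eventually an $\epsilon$-NE. Consecutive spikes of each unit of agent $i$ are then eventually at least $\mathsf c'\epsilon^{1/(2r_i-2)}$ apart.
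\end{enumerate}
\end{theorem}

\begin{proof}
The deviation $\chi:=\eta-\eta^\star$ satisfies $\dot\chi=\widetilde A\chi-\sum_j\widetilde B_j\dot w_{j,1}$. Define
\begin{equation}\label{eq:aux}
\chi_c:=\chi+\sum_{j=1}^N\sum_{k=1}^{r_j+1}\widetilde A^{k-1}\widetilde B_jw_{j,k}.
\end{equation}
The terms with $k=1$ cancel the spikes, so $\chi_c$ is continuous. Using $\dot w_{j,k}=w_{j,k-1}$ for the first identity below and Lemma~\ref{lem:analogue}(c) for the second, we find
\begin{subequations}\label{eq:key}
\begin{align}
\dot\chi_c&=\widetilde A\chi_c-\sum_j\widetilde A^{r_j+1}\widetilde B_jw_{j,r_j+1},\label{eq:key1}\\
y_i-y_i^\star&=\widetilde C_i\chi_c-G_iw_{i,r_i}-\sum_j\widetilde C_i\widetilde A^{r_j}\widetilde B_jw_{j,r_j+1}.\label{eq:key2}
\end{align}
\end{subequations}

We first prove completeness. Between spikes the vector field is locally Lipschitz. Suppose that a maximal solution is defined on $[0,T)$ with $T<\infty$. Lemma~\ref{lem:shape} bounds $w$ there, and then \eqref{eq:key1} and \eqref{eq:aux} bound $\eta$. So the drives are bounded, and \eqref{eq:isi} leaves finitely many spikes in $[0,T)$. The solution can be continued past $T$, a contradiction. The same bounds give Zeno-freeness. Lemma~\ref{lem:shape} now bounds $w$ on $[0,\infty)$, and $\chi$ is bounded because $\widetilde A$ is Hurwitz.

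(i) By \eqref{eq:key1} and the two lemmas,
\[
\limsup_{t\to\infty}\|\chi_c\|\le\bar\gamma\sum_j\bar a^{r_j+1}\bar\Gamma_j\bar w_j\bar b_j^{-r_j}.
\]
Inserting this and Lemma~\ref{lem:shape} into \eqref{eq:key2} gives \eqref{eq:bound}. The $\epsilon$-NE property follows from \eqref{eq:regret}. The stated $\bar g_i$ is valid because $G_i=\widetilde C_i\widetilde A^{d_i}\widetilde B_i$.

(ii) If $r_i=1$, then $G_i=C_iB_i=0$. Hence only the $w_{j,k}$ with $k\ge2$ contribute to \eqref{eq:key}. By Lemma~\ref{lem:shape} these are $O(1/b_j(t))$. Both claims follow since $\widetilde A$ is Hurwitz.

(iii) Take $\mathsf c\ge\max_i\{1,\|\Lambda_i\|\}$. Then $b_j^{-r_j}\le b_j^{-d_j}\le\sqrt\epsilon/\mathsf c$. So $\epsilon_0\le\hat\epsilon\,\epsilon/\mathsf c^2$, where $\hat\epsilon$ is the computable expression for $\epsilon_0$ with every $\bar b_j$ replaced by $1$. It suffices to require also $\mathsf c^2>\hat\epsilon$.

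By \eqref{eq:aux}, \eqref{eq:key1} and Lemma~\ref{lem:shape}, $\limsup\|\chi\|$ has a bound independent of the gains $b_j$. Also $\eta^\star$ is bounded. Therefore
\[
\limsup\|a_i\|\le\limsup\|K_i\eta_i\|+2^{q_i}\bar w_ib_i=O(b_i).
\]
Since $\pi_i$ is Lipschitz, the drives are eventually $O(b_i)$, and \eqref{eq:isi} gives the spacing.
\end{proof}

Cycles in the graph can be handled by a slow integrator, in the manner of Davison's tuning regulator \cite{davison}. The condition below holds for all acyclic graphs. It also holds on every digraph if the game is strongly monotone, that is, if $\widetilde R+\widetilde R^\top\succ0$.

\begin{corollary}\label{cor:cycles}
Replace Assumption~\ref{ass:graph} by the condition that $-\widetilde R$ is Hurwitz. Replace the input $e_i$ of \eqref{eq:im} by $S_i(y_i-\hat y_i)$, where $\dot{\hat y}_i=-\sigma e_i$ and $\sigma>0$ satisfies
\[
\sigma\|\widetilde R\|(1+\gamma_R)\gamma_*<1,\qquad
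\gamma_R:=\int_0^\infty\|e^{-\widetilde Rt}\widetilde R\|\,dt,\qquad
\gamma_*:=\max_i\bar c_i\gamma_i^2\|\widehat\Pi_iS_i\| .
\]
Then Theorem~\ref{thm:main} holds, except for its claims of computability from data, with $\bar a$ and $\bar\gamma$ denoting the corresponding bounds for the enlarged analogue loop.
\end{corollary}

\begin{proof}
The local bounds in Lemma~\ref{lem:analogue}(a) do not use the graph. The enlarged loop has the solution $(\eta^\star,\hat y=y^\star)$ and property (c). It remains to show that it is Hurwitz.

Put $A_{\rm d}:=\diag(\widetilde A_i)$, $C_{\rm d}:=\diag(C_{\eta i})$ and $T_{\rm d}:=\diag(\widetilde A_i^{-1}\Pi_{\eta i}S_i)$. The argument for (b), applied to constant references, gives $C_{\rm d}T_{\rm d}=I$. With $\xi:=\hat y-y^\star$ and $\chi':=\chi-T_{\rm d}\xi$, the loop reads
\[
\dot\chi'=A_{\rm d}\chi'-T_{\rm d}\dot\xi,\qquad \dot\xi=-\sigma\widetilde R(\xi+C_{\rm d}\chi').
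\]
Suppose that $(\chi',\xi)$ is an eigenvector for an eigenvalue $s$ with $\operatorname{Re}s\ge0$. The resolvent of $\widetilde A_i$ has norm at most $\gamma_i$ on the closed right half-plane. So the first equation gives $\|C_{\rm d}\chi'\|\le\gamma_*\|s\xi\|$. The second gives $\|\xi\|\le\gamma_R\|C_{\rm d}\chi'\|$, and then $\|s\xi\|\le\sigma\|\widetilde R\|(1+\gamma_R)\|C_{\rm d}\chi'\|$. The condition on $\sigma$ forces $s\xi=0$. Hence $\chi'=0$ and $\xi=0$, a contradiction.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} permits $L_i=m_i+1$ units. In \cite[Theorem~4.1]{wang} this number is reached by coupling the resets and assuming that cascades terminate and events do not accumulate. Here the resets are uncoupled and neither assumption is needed. With $q_i=n_i+1$, the controller in (ii) does not use the relative degree. Structural knowledge that $r_i\ge2$ is needed only to exploit it in (i) and (iii). In (ii) the states keep jumping by $B_i\mu_{i,p}$ while the decisions converge.
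\end{remark}

\section{Co-activated Neuronal Units: Minimal Firing Rate and Guarantees}\label{sec:rate}
We now ask whether fewer spikes could suffice. The hypotheses of Lemma~\ref{lem:analogue} remain in force, and we consider agents of the following kind.

\begin{assumption}\label{ass:square}
$m_i=p_i$, the matrix $G_i$ is invertible, $(A_i,B_i,C_i)$ has no invariant zero on the imaginary axis, $\omega_i$ is bounded, and $M_i=[\,\Xi_i\ \ {-\Xi_i}\,]$ with $\Xi_i$ invertible.
\end{assumption}

The plant may be unstable or nonminimum phase. By Assumption~\ref{ass:plant}, the bounded signal $\omega_i$ is a trigonometric polynomial. So are the steady state $x_i^\star$ and the steady input $u_i^\star:=K_i\eta_i^\star$. Define the normalized error and the cumulative steady input
\[
\vartheta_i:=(G_i\Xi_i)^{-1}(y_i-y_i^\star),\qquad U_i(t):=\int_0^t\Xi_i^{-1}u_i^\star(s)\,ds .
\]
We use the Byrnes--Isidori form of a square system with invertible leading Markov parameter \cite[Lemma~3.5]{ilchmann}. With the index $i$ dropped, it provides an invertible linear map from $x-x^\star$ to $(\vartheta,\dots,\vartheta^{(d)},\xi)$ and constant matrices $V_k,V,A_0,B_0$ such that
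\begin{equation}\label{eq:nf}
\vartheta^{(d+1)}=\sum_{k=0}^dV_k\vartheta^{(k)}+V\xi+\Xi^{-1}u-\dot U,\qquad \dot\xi=A_0\xi+B_0\vartheta .
\end{equation}
The eigenvalues of $A_0$ are the invariant zeros. In particular, a trigonometric polynomial solution with $\vartheta=0$ has $\xi=0$ and $u=u^\star$. Thus $u^\star$ does not depend on the controller.

\begin{definition}
\emph{Channel} $c$ of agent $i$ is the pair of spikes given by the $c$th column of $\pm\Xi_i$. It is \emph{loaded} if $\dot U_{i,c}\not\equiv0$. It is \emph{nonresonant} if $2\pi$ times the mean of $\dot U_{i,c}$ is nonzero and is not a rational linear combination of the angular frequencies of $\omega_i$.

An initial state and a Zeno-free spike train of agent $i$ are \emph{$\delta$-admissible} if $x_i$ is bounded and $\limsup_{t\to\infty}\|\vartheta_i(t)\|_\infty\le\delta$. The \emph{minimal rate} is
\[
f_{i,c}^\star(\delta):=\inf\ \liminf_{T\to\infty}\frac1T\,\#\{\text{spikes of channel $c$ in }[0,T]\},
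\]
where the infimum is over all $\delta$-admissible choices and $\inf\emptyset=\infty$.
\end{definition}

The competing trains may use the true model and the future disturbance. For constant disturbances, every loaded channel is nonresonant.

The constants in our bounds come from the periodic Bernoulli functions. Let $\beta_1(x):=\{x\}-\frac12$, and let $\beta_{k+1}$ be the $1$-periodic primitive of $\beta_k$ with mean zero. For $d\ge1$ put
\begin{gather*}
\mathcal P_\phi(x):=\beta_{d+1}(x)-\beta_{d+1}(x+\phi),\\
\varrho_d(\phi):=\tfrac12(\max\mathcal P_\phi-\min\mathcal P_\phi),\qquad
\bar\varrho_d(\phi):=\max|\mathcal P_\phi|,\\
\kappa_d:=2\int_0^1\varrho_d(\phi)^{1/d}d\phi,\qquad
\bar\kappa_d:=2\int_0^1\bar\varrho_d(\phi)^{1/d}d\phi .
\end{gather*}
For $0<\phi<1$, the derivative $\mathcal P_\phi^{(d)}$ takes only the values $-\phi$ and $1-\phi$. The functions $\varrho_d$ and $\bar\varrho_d$ are continuous and $1$-periodic, and they vanish exactly on $\mathbb Z$. Since $\mathcal P_\phi$ has mean zero, $\varrho_d\le\bar\varrho_d\le2\varrho_d$. For odd $d$ the function $\beta_{d+1}$ is even, so $\mathcal P_\phi(-x-\phi)=-\mathcal P_\phi(x)$ and $\bar\varrho_d=\varrho_d$. For $d=1$, $\mathcal P_\phi$ is a triangular wave and $\varrho_1(\phi)=\phi(1-\phi)/2$ on $[0,1]$. Therefore
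\begin{equation}\label{eq:kappa}
\kappa_d\le\bar\kappa_d\le2^{1/d}\kappa_d,\qquad \bar\kappa_d=\kappa_d\ \text{ for odd }d,\qquad \kappa_1=\tfrac16 .
\end{equation}

The lower bound rests on the fact that the net spike count is an integer while the required cumulative input varies continuously. The first lemma averages over their fractional offset. The second counts the spikes needed at a given offset.

\begin{lemma}\label{lem:average}
Fix a channel $c$ and a continuous $1$-periodic function $h$. For $\varsigma>0$, let $\mathcal L_\varsigma$ be the set of all limit points of $T^{-1}\int_0^Th(\varphi(t))\,dt$ as $T\to\infty$, where $\varphi$ ranges over the $C^1$ functions with $\limsup|\dot\varphi-\dot U_c|\le\varsigma$.
\begin{enumerate}[(a)]
\item If the channel is nonresonant, then $\inf\mathcal L_\varsigma$ and $\sup\mathcal L_\varsigma$ tend to $\int_0^1h$ as $\varsigma\to0$.
\item If it is loaded and $h>0$ outside $\mathbb Z$, then $\lim_{\varsigma\to0}\inf\mathcal L_\varsigma>0$.
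\end{enumerate}
\end{lemma}

\begin{proof}
On every late interval of fixed length $T$, the function $\varphi$ is within $2\varsigma T$ of $\phi+U_c$ for some constant $\phi$. By uniform continuity of $h$, it suffices to study
\[
\mathcal M_T(t,\phi):=\frac1T\int_t^{t+T}h(\phi+U_c(s))\,ds .
\]

For (a) we show that $\mathcal M_T\to\int_0^1h$ uniformly in $(t,\phi)$. As in Weyl's criterion, we may take $h(x)=e^{2\pi\mathrm jkx}$ with integer $k\ne0$. Write $U_c(s)=\bar us+\tilde U(s)$ with $\tilde U$ a trigonometric polynomial. Then $e^{2\pi\mathrm jk\tilde U}$ is a uniform limit of trigonometric polynomials whose frequencies are integer combinations of those of $\omega$. By nonresonance, multiplication by $e^{2\pi\mathrm jk\bar us}$ leaves no zero frequency. So the averages tend to zero uniformly.

For (b) we show that $\inf\mathcal M_1>0$. Consider the functions $s\mapsto\phi+U_c(t+s)-U_c(t)$ on $[0,1]$, with $\phi\in[0,1]$ and $t\ge0$. A time shift changes only the phases of the Fourier coefficients of $\dot U_c$. The closure of this family in $C[0,1]$ is therefore compact and consists of nonconstant analytic functions. The integral of $h$ along such a function is positive and depends continuously on the function. Hence it has a positive minimum.
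\end{proof}

\begin{lemma}\label{lem:count}
Let $d\ge1$, $0<\phi<1$ and $\alpha,\bar Y>0$. On an interval of length $\ell$, suppose that $|Y|\le\bar Y$, that $Y^{(d-1)}$ is absolutely continuous, and that $Y^{(d)}$ is piecewise continuous with no value in $(-\alpha\phi,\alpha(1-\phi))$. Then the number of interior jumps of $Y^{(d)}$ is at least
\[
2\ell\bigl(\alpha\varrho_d(\phi)/\bar Y\bigr)^{1/d}-d-3 .
\]
\end{lemma}

\begin{proof}
Take $0<\lambda<(\alpha\varrho_d(\phi)/\bar Y)^{1/d}$ and put
\[
Q(t):=\alpha\lambda^{-d}\bigl(\mathcal P_\phi(\lambda t)-\tfrac12(\max\mathcal P_\phi+\min\mathcal P_\phi)\bigr).
\]
In each period $Q$ attains both values $\pm\alpha\lambda^{-d}\varrho_d(\phi)$, whose modulus exceeds $\bar Y$. So $Q-Y$ has strictly alternating signs at $2\lfloor\lambda\ell\rfloor$ points.

If an absolutely continuous function alternates strictly at $k$ points, its derivative does so at $k-1$ intermediate points, which can be chosen outside any finite set. Hence $Q^{(d)}-Y^{(d)}$ alternates strictly at $2\lfloor\lambda\ell\rfloor-d$ or more points of continuity.

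Now $Q^{(d)}\in\{-\alpha\phi,\alpha(1-\phi)\}$. Where $Q^{(d)}>Y^{(d)}$ we must have $Y^{(d)}\le-\alpha\phi$. Where $Q^{(d)}<Y^{(d)}$ we must have $Y^{(d)}\ge\alpha(1-\phi)$. Between consecutive points $Y^{(d)}$ crosses the excluded interval, so it jumps. This gives at least $2\lambda\ell-d-3$ jumps. Let $\lambda$ increase to its bound.
\end{proof}

\begin{theorem}\label{thm:lower}
Let agent $i$ satisfy Assumption~\ref{ass:square}, and let its channel $c$ be loaded.
\begin{enumerate}[(i)]
\item If $r_i=1$, then no $\delta$-admissible train exists for sufficiently small $\delta$.
\item If $r_i\ge2$, then $\liminf_{\delta\to0}\delta^{1/d_i}f_{i,c}^\star(\delta)>0$. If the channel is nonresonant, this lower limit is at least $\kappa_{d_i}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Drop the index $i$ and take a $\delta$-admissible train with $0<\delta<\frac12$. Below, $\mathsf c$ denotes constants that depend only on the plant, $\Xi$ and $u^\star$.

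In \eqref{eq:nf}, $\xi$ is bounded and $A_0$ has no imaginary eigenvalue. Solving forward on the stable subspace and backward from $+\infty$ on the unstable subspace gives $\limsup\|\xi\|\le\mathsf c\delta$. Let $\mathsf n(t):=\int_{(0,t]}\Xi^{-1}u\in\mathbb Z^m$ be the net spike count. Integrating \eqref{eq:nf} gives
\begin{equation}\label{eq:integer}
\vartheta^{(d)}-\sum_{k=1}^dV_k\vartheta^{(k-1)}=\mathsf n-\varphi,\qquad \dot\varphi=\dot U-V_0\vartheta-V\xi .
\end{equation}
Thus $\varphi$ is $C^1$, and for large $t$ we have $|\dot\varphi_c-\dot U_c|\le\mathsf c\delta$ and $|\dot\varphi_c|\le\mathsf c$.

(i) Here $\vartheta_c=\mathsf n_c-\varphi_c$. Eventually $|\vartheta_c|<\frac12$, so $\mathsf n_c$ is eventually constant. Hence $|U_c(t+s)-U_c(t)|\le\mathsf c\delta$ for large $t$ and all $s\in[0,1]$. For fixed $s$ this difference is a trigonometric polynomial in $t$, so by recurrence the bound holds for all $t$. Since $U_c$ is not constant, $\delta$ has a positive lower bound.

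(ii) Fix a small $\ell>0$ and a window $J=[t_0,t_0+\ell]$, late enough that the preceding bounds and $\|\vartheta\|_\infty\le(1+\ell)\delta$ hold. Let $\mathcal I$ denote integration from $t_0$, and put
\[
Y:=\vartheta-\sum_{k=1}^dV_k\mathcal I^{d-k+1}\vartheta .
\]
On $J$ we have $|Y_c|\le(1+\mathsf c\ell)\delta$, and $Y_c^{(d)}=\mathsf n_c-\varphi_c$ by \eqref{eq:integer}. Every jump of $Y_c^{(d)}$ requires a spike of channel $c$.

Let $\phi:=\{\varphi_c(t_0)\}$. Then $Y_c^{(d)}$ stays within $\mathsf c\ell$ of $\mathbb Z-\phi$. If $\sqrt\ell\le\phi\le1-\sqrt\ell$, Lemma~\ref{lem:count} applies with $\alpha=1-\mathsf c\sqrt\ell$. For other $\phi$ we bound the spike count below by zero. The function $h:=2\varrho_d^{1/d}$ is uniformly continuous and vanishes on $\mathbb Z$. So in both cases the interior of $J$ contains at least
\[
\delta^{-1/d}\Bigl(\int_Jh(\varphi_c(t))\,dt-\ell\,\nu(\ell)\Bigr)-d-3
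\]
spikes of channel $c$. Here $\nu(\ell)\to0$ as $\ell\to0$, and $\nu$ is independent of $\delta$, the window and the train. Summing over consecutive windows yields
\[
\delta^{1/d}f_c^\star(\delta)\ge\inf\mathcal L_{\mathsf c\delta}-\nu(\ell)-(d+3)\delta^{1/d}/\ell .
\]
Let $\delta\to0$, apply Lemma~\ref{lem:average}, and then let $\ell\to0$.
\end{proof}

By \eqref{eq:regret}, an eventual $\epsilon$-NE with bounded states is $O(\sqrt\epsilon)$-admissible. So the rate $\epsilon^{-1/(2r_i-2)}$ of Theorem~\ref{thm:main}(iii) has the optimal order for every agent covered by Theorem~\ref{thm:lower}(ii). For these agents, exact convergence is impossible at a finite mean rate.

The proof also indicates how to reach the constant: the error should follow the wave $\mathcal P_\phi$, at a frequency adapted to $\phi$. We produce this wave by driving both units of a channel at once. Take $\Lambda_i=0$ and $\Theta_i=I$, and denote the two units of channel $c$ by superscripts $\pm$. Smooth the command by $n_i+1$ first-order filters and set
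\begin{subequations}\label{eq:co}
\begin{gather}
\Bigl(1+T_i\frac{d}{dt}\Bigr)^{n_i+1}v_i=K_i\eta_i,\qquad a_i:=\Xi_i^{-1}v_i,\\
g_{i,c}^\pm=b_i\,h_i(z_{i,c}^+-z_{i,c}^-)+\tfrac12\Bigl(\sqrt{1+a_{i,c}^2}\pm a_{i,c}\Bigr).
\end{gather}
\end{subequations}
The time constant $T_i>0$ is chosen from the data so that
\begin{equation}\label{eq:filter}
T_i(n_i+1)\|K_i\|\bar\Gamma_i(1+\bar a\gamma_i)<1 .
\end{equation}
Given $\varsigma>0$, let $h_i$ be any smooth $1$-periodic function with
\begin{equation}\label{eq:h}
h_i>\bar\varrho_{d_i}^{\,1/d_i},\qquad 2\int_0^1h_i<\bar\kappa_{d_i}+\varsigma .
\end{equation}
Such a function exists by uniform approximation and depends only on $d_i$ and $\varsigma$.

\begin{theorem}\label{thm:sharp}
Let Assumptions~\ref{ass:plant}--\ref{ass:data} and \eqref{eq:lmi} hold, and let every agent satisfy Assumption~\ref{ass:square} with $r_i\ge2$. Fix $\varsigma>0$ and apply \eqref{eq:co}--\eqref{eq:h} with $b_i=\delta^{-1/d_i}$. There is $\delta_0>0$ such that, for $0<\delta<\delta_0$, every solution is forward complete, Zeno-free and $\delta$-admissible for all agents. Every nonresonant channel of agent $i$ has upper mean firing rate at most $(\bar\kappa_{d_i}+\varsigma)\delta^{-1/d_i}$. Consequently, for such a channel and even $r_i$,
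\begin{equation}\label{eq:sharp}
\lim_{\delta\to0}\delta^{1/(r_i-1)}f_{i,c}^\star(\delta)=\kappa_{r_i-1},
\end{equation}
and in particular $f_{i,c}^\star(\delta)\sim1/(6\delta)$ if $r_i=2$.
\end{theorem}

\begin{proof}
We check stability of the filtered analogue loop, then expand the output error, and finally count spikes.

Consider the local loop with $u_i=v_i$. An eigenvector for an eigenvalue $s$ with $\operatorname{Re}s\ge0$ would satisfy
\[
\eta_i=(sI-\widetilde A_i)^{-1}B_{\eta i}\bigl((1+T_is)^{-n_i-1}-1\bigr)K_i\eta_i .
\]
For such $s$ we have $|(1+T_is)^{-n_i-1}-1|\le(n_i+1)T_i|s|$ and $\|s(sI-\widetilde A_i)^{-1}\|\le1+\bar a\gamma_i$. So \eqref{eq:filter} forces $K_i\eta_i=0$, and then $\eta_i$ and the filter states vanish. Each local loop is therefore Hurwitz, and so is the block triangular network matrix $\mathcal A$. Parts (b) and (c) of Lemma~\ref{lem:analogue} carry over. By the uniqueness noted after \eqref{eq:nf}, the steady value of $v_i$ is $u_i^\star$.

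Let $\chi$ be the deviation of all plant, internal-model and filter states from this steady state. Stack the differences $\rho_{i,c}:=z_{i,c}^+-z_{i,c}^-\in(-1,1)$ into $\rho$. Since $g^+_{i,c}-g^-_{i,c}=a_{i,c}$, we have $u_i=v_i-\Xi_i\dot\rho_i$. Thus, for constant matrices $\mathcal B,\mathcal C,\mathcal K$ independent of $\delta$,
\[
\dot\chi=\mathcal A\chi-\mathcal B\dot\rho,\qquad \vartheta=\mathcal C\chi,\qquad a-\dot U=\mathcal K\chi,\qquad \mathcal C\mathcal B=0,\quad\mathcal K\mathcal B=0 .
\]
Variation of constants for $\chi+\mathcal B\rho$ gives
\begin{equation}\label{eq:voc}
\chi(t)+\mathcal B\rho(t)=e^{\mathcal A(t-t_0)}\bigl(\chi(t_0)+\mathcal B\rho(t_0)\bigr)-\int_{t_0}^te^{\mathcal A(t-s)}\mathcal A\mathcal B\rho(s)\,ds .
\end{equation}
So $\chi$ and the drives are bounded, and \eqref{eq:isi} gives completeness and Zeno-freeness. Moreover, after some time $t_0$ the norm of $\chi$ is below a constant independent of $\delta$ and of the initial state. Because of the filter, the same holds for $a_i$ and its first $n_i\ge d_i+1$ derivatives, which are continuous. All $O(\cdot)$ terms below are uniform in this sense, with $\delta\le1$ and $t\ge t_0$.

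Define the phases $\psi^\pm(t):=z^\pm(0)+\int_0^tg^\pm$ of a channel, and put $\varphi:=\psi^+-\psi^-$. For channel $c$ of agent $j$, writing $b=b_j$ and $d=d_j$, we have
\[
z^\pm=\{\psi^\pm\},\qquad \rho_{j,c}=\beta_1(\psi^+)-\beta_1(\psi^-),\qquad
\dot\varphi=a_{j,c},\qquad \dot\psi^\pm=b\,h_j(\varphi)+O(1).
\]
Let $\psi$ be either phase. Then $\dot\psi\ge b\min h_j>0$, and the derivatives of $\dot\psi$ up to order $d+1$ are $O(b)$. Hence $1/\dot\psi$ and its derivatives up to order $d+1$ are $O(1/b)$.

Let $\mathcal H(t)$ be column $(j,c)$ of $\mathcal Ce^{\mathcal At}\mathcal B$. By property (c) and the normalization of $\vartheta$, we have $\mathcal H^{(l)}(0)=0$ for $l<d$, and $\mathcal H^{(d)}(0)$ is the unit vector $\mathbf e_{j,c}$. For fixed $t$ define
\[
k_0(s):=\dot{\mathcal H}(t-s),\qquad k_{l+1}:=-\frac{d}{ds}\bigl(k_l/\dot\psi\bigr).
\]
By induction, $k_l$ is a sum of terms $\mathcal H^{(m+1)}(t-s)$ with $m\le l$, each multiplied by $l$ factors taken from $1/\dot\psi$ and its derivatives up to order $l$. The term with $m=l$ is $\mathcal H^{(l+1)}(t-s)/\dot\psi^l$. So for some $\lambda>0$,
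\[
k_l(s)=O\bigl(b^{-l}e^{-\lambda(t-s)}\bigr)\ \ (l\le d+1),\qquad
k_l(t)=0\ \ (l<d-1),\qquad
k_{d-1}(t)=\frac{\mathbf e_{j,c}}{\dot\psi(t)^{d-1}} .
\]
Apply the integration by parts
\[
\int_{t_0}^tk_l\,\beta_{l+1}(\psi)\,ds=\Bigl[\frac{k_l}{\dot\psi}\,\beta_{l+2}(\psi)\Bigr]_{t_0}^t+\int_{t_0}^tk_{l+1}\,\beta_{l+2}(\psi)\,ds
\]
for $l=0,\dots,d$. The boundary terms at $t_0$ vanish as $t\to\infty$. Up to these terms,
\[
\int_{t_0}^t\dot{\mathcal H}(t-s)\beta_1(\psi(s))\,ds
=\mathbf e_{j,c}\frac{\beta_{d+1}(\psi(t))}{(b\,h_j(\varphi(t)))^d}+O(b^{-d-1}).
\]

Insert this into \eqref{eq:voc} for all units, and use $b_j^{-d_j}=\delta$. With $\underline b:=\min_jb_j$, and up to a term that vanishes as $t\to\infty$,
\[
\vartheta_{i,c}(t)=\delta\,\frac{\mathcal P_{\varphi(t)}(\psi^-(t))}{h_i(\varphi(t))^{d_i}}+O(\delta/\underline b),
\]
where $\varphi$, $\psi^-$ and the order of $\mathcal P$ are those of channel $(i,c)$. By \eqref{eq:h} and compactness, the modulus of the fraction is at most a constant smaller than one. Since $\underline b\to\infty$ as $\delta\to0$, the solution is $\delta$-admissible for all small $\delta$.

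It remains to count spikes. One integration by parts, with $\mathcal K$ in place of $\mathcal C$, gives $\limsup|\dot\varphi-\dot U_{i,c}|=O(1/\underline b)$. The channel emits $\lfloor\psi^+(T)\rfloor+\lfloor\psi^-(T)\rfloor$ spikes in $[0,T]$, and $\dot\psi^++\dot\psi^-=2b_ih_i(\varphi)+O(1)$. By Lemma~\ref{lem:average}(a), the upper mean rate of a nonresonant channel is $b_i\bigl(2\int_0^1h_i+o(1)\bigr)$ as $\delta\to0$. Together with \eqref{eq:h} this proves the rate bound. Since $\varsigma$ is arbitrary, Theorem~\ref{thm:lower}(ii) and \eqref{eq:kappa} give \eqref{eq:sharp}.
\end{proof}

\begin{remark}
Suppose that every agent satisfies Assumption~\ref{ass:square} and has a loaded channel. Theorems~\ref{thm:main} and~\ref{thm:lower} then show that fixed-weight spikes can achieve $y(t)\to y^\star$ with bounded states if and only if $C_iB_i=0$ for all $i$. The sharp constant in \eqref{eq:sharp} refers to the normalized distance $\vartheta_i$ from the NE. For the cost gap $\epsilon$, inequality \eqref{eq:regret} transfers the exponent but not the constant.
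\end{remark}

\section{Analytical Study: Spacecraft Formation Reconfiguration}\label{sec:example}
We evaluate the results on the seven-spacecraft example of \cite{wang}, where \eqref{eq:lmi} is reported to be feasible. No simulation is involved. A spacecraft of mass $\mathsf m$ with radial and along-track positions $y=\col(y_{\rm r},y_{\rm a})$ obeys
\[
\ddot y_{\rm r}-2n\dot y_{\rm a}-3n^2y_{\rm r}=u_{\rm r}/\mathsf m+\omega_{\rm r},\qquad
\ddot y_{\rm a}+2n\dot y_{\rm r}=u_{\rm a}/\mathsf m+\omega_{\rm a},
\]
and the disturbance $\omega$ rotates at the orbital rate $n$. The two sets of spikes used there are $\mu[\,I_2\ {-I_2}\,]$ and $\mu\left[\begin{smallmatrix}1&0&-1\\0&1&-1\end{smallmatrix}\right]$, with $\mu=4\,\mathrm{N\,s}$.

Here $CB=0$ and $G=CAB=I_2/\mathsf m$. With either set of spikes, Theorem~\ref{thm:main}(ii) gives convergence to the exact Nash formation, whereas \cite{wang} guarantees a neighborhood of it.

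There are no invariant zeros, so the first set satisfies Assumption~\ref{ass:square}. The steady input is $u^\star=-\mathsf m\,(\col(3n^2y_{\rm r}^\star,0)+\omega)$, and both channels are loaded if $\omega\ne0$. A tolerance $\varepsilon_y$ on each position coordinate corresponds to $\delta=\mathsf m\varepsilon_y/\mu$. The radial channel is nonresonant when $\pi ny_{\rm r}^\star\mathsf m/\mu$ is irrational. Its minimal rate is then
\[
f^\star\sim\frac{\mu}{6\,\mathsf m\,\varepsilon_y}\qquad(\varepsilon_y\to0).
\]
For $\mathsf m=12\,\mathrm{kg}$ and $\varepsilon_y=1\,\mathrm{cm}$, this leading term is about $5.6$ spikes per second. The along-track input has mean zero, so for that channel our results determine only the order $1/\varepsilon_y$.

\section{Conclusions}\label{sec:conclusion}
Feeding the integrated encoding error back to the neuronal units gives an equilibrium guarantee that is computable from data, with the same LMI and spike weights as in \cite{wang}. When all agents have relative degree at least two, growing firing rates give the exact NE. For square agents satisfying Assumption~\ref{ass:square} with nonzero steady input, this condition on the relative degree is necessary, and the optimal rate for an $\epsilon$-NE has order $\epsilon^{-1/(2r_i-2)}$. Co-activated units approach the optimal constant for nonresonant channels of even relative degree. The exact constant for odd relative degree and for resonant channels remains open, as do lower bounds for nonsquare agents and the effect of finite pulse width.

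\end{document}
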